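# How Much Observation of Actions Can the Global Games Selection Withstand?

Claude

*Autonomous unpublished manuscript*

***Abstract:*** *We study symmetric binary-action coordination games with a continuum of agents, monotone payoffs and dominance regions. Agents observe the fundamental with vanishing noise, and they receive private signals over the aggregate action $A$. The probability of any signal event changes with $A$ at a rate of at most $\kappa<1$. We determine exactly which sets of fundamentals such information can select for an attack. Let $d$ be the gain from attacking. Where $|\int_0^1 d\,dA|>\kappa\int_0^1|d|\,dA$, every information structure has an equilibrium that plays the global games action in the limit. On the remaining fundamentals, every measurable assignment of the two actions is a limit of unique equilibria of suitably designed information structures. In the regime change game, the odds of the selected threshold can be moved by the factor $(1+\kappa)/(1-\kappa)$ in either direction, and no further.*

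*CUSTOMER: I'll have what she's having.*
(From the film "When Harry Met Sally.")

## 1 Introduction

Global games make a sharp prediction in symmetric binary-action coordination problems. Agents who observe the fundamental with little noise attack when attacking pays under a uniform belief over the size of the attack (Carlsson and van Damme, 1993; Morris and Shin, 1998, 2003). This prediction does not depend on the distribution of the noise, so it can be used without knowing exactly what agents see.

Grafenhofer and Kuhle (2021) point out that depositors and protesters also see each other. They add private signals over the contemporaneous aggregate action, and show that precise signals of this kind restore multiple equilibria. They argue that imprecise signals leave uniqueness intact, although their formal uniqueness result concerns the benchmark without such signals. This leaves open the question that matters for applications: how well may agents see each other before the prediction is lost?

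We answer this question for symmetric games with monotone payoffs and two dominance regions. Say that actions have *visibility* at most $\kappa$ if a change $\Delta$ in the attack changes the probability of any signal event by at most $\kappa|\Delta|$. Let $d(A,\theta)$ be the gain from attacking, and put

$$\Lambda(\theta):=\frac{\int_0^1 d(A,\theta)\,dA}{\int_0^1|d(A,\theta)|\,dA}\in[-1,1].\tag{1}$$

The sign of $\Lambda$ is the global games prediction. We show that its absolute value is the visibility that this prediction can withstand. For $\kappa<1$, and as the noise over the fundamental vanishes:

- Every information structure has an equilibrium in which agents attack where $\Lambda>\kappa$ and abstain where $\Lambda<-\kappa$. If payoffs jump, ties at the jumps are resolved as part of the equilibrium.
- Where $|\Lambda|\le\kappa$, any measurable assignment of the two actions is approached by the *unique* equilibria of suitably designed information structures.

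For the regime change game with a uniform prior and additive signals, where the error in the action signal has a smooth density, we also bound *all* equilibria. In the limit, they agree on the fate of the status quo wherever $|\Lambda|>\kappa$.

A heuristic explains the formula. Given agents' strategies, the attack solves $A=\Psi(A)$, where $|\Psi'|\le\kappa$. If marginal agents of mass $dm$ join, the attack grows by $dA=dm/(1-\Psi')$. Marginal agents therefore weight attack sizes by $1-\Psi'\in[1-\kappa,1+\kappa]$ rather than uniformly. The most optimistic weights are $1-\kappa$ on losses and $1+\kappa$ on gains, and they break even at $\Lambda=-\kappa$.

Turning this into a proof takes work, since signals over actions destroy strategic complementarity. A larger attack changes the meaning of each signal, and it can make an agent less willing to attack. The usual monotone iteration of best responses is thus unavailable.

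*Interpretations:* An agent who, with probability $\kappa$, sees the action of one randomly drawn person has visibility $\kappa$. A normal signal over $A$ with precision $\alpha$ has visibility $\sqrt{\alpha/2\pi}$. A uniform error on $[-b,b]$ gives $1/(2b)$. For these two error distributions, the multiplicity conditions of Grafenhofer and Kuhle, $\alpha>2\pi$ and $b<1/2$, both say that visibility exceeds one. Our results cover the whole range below one. They tell an analyst who can only bound visibility which predictions remain safe.

*Related literature:* Angeletos and Werning (2006) study public signals over actions, and Dasgupta (2007) studies private signals over the actions of early movers. Morris and Yang (2022) ask which technologies for acquiring information about the fundamental preserve the global games selection. Kuhle (2026) selects the payoff-dominant outcome of a two-player game through precise scouting of planned actions.

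The closest results concern exogenous information in games with finitely many players. Kajii and Morris (1997) and Morris and Ui (2005) give conditions under which an equilibrium survives all small common-prior perturbations. Oyama and Takahashi (2020) prove a converse for generic binary-action supermodular games, and Morris, Oyama and Takahashi (2024) characterize what information design can implement in binary-action supermodular games. Our case $\kappa=0$ is the symmetric continuum counterpart of these robustness results. The contribution is the exact answer for $\kappa>0$.

We borrow three ideas. Summing incentive constraints along a sequence of types is the critical path argument of Kajii and Morris and of Oyama and Takahashi. Chains of overlapping signals go back to Rubinstein (1989). Comparing the lowest abstaining type with the highest attacking type is standard in global games.

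Weinstein and Yildiz (2007) make any rationalizable action uniquely rationalizable for nearby types, which may have small prior probability. Our selections hold with prior probability close to one. Koh, Sanguanmoo and Uzui (2024) uniquely implement the largest equilibrium of a dynamic game through public disclosures that react to past play. They impose no bound on this reaction, whereas we ask what a given bound permits.

*Organization:* Section 2 sets up the model, recalls the benchmark, and treats additive signals. Section 3 contains the main result. Section 4 concludes. The appendices prove the two halves of the main result.

## 2 Model

A unit mass of agents choose between attacking and abstaining. Abstaining pays zero. Attacking pays $d(A,\theta)$, where $A\in[0,1]$ is the mass of attackers. The fundamental $\theta$ has a prior $\mu$ on a compact interval, and atoms are allowed. We assume throughout:

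**(A1)** The function $d$ is Borel, takes values in $[-1,1]$, is nondecreasing in $A$ and nonincreasing in $\theta$. Moreover, $\int_0^1|d(A,\theta)|\,dA>0$ for every $\theta$.

**(A2)** For some $\eta>0$, the events $\{d(0,\theta)\ge\eta\}$ and $\{d(1,\theta)\le-\eta\}$ have positive probability.

The leading example is the regime change game, $d(A,\theta)=\mathbf 1\{A>\theta\}-c$ with $c\in(0,1)$.

An *information structure* consists of a random state $\omega$ and signal distributions $\pi(\cdot|\omega,A)$. The state determines $\theta$, and it may include payoff-irrelevant components. Given $\omega$ and $A$, each agent privately draws a signal $s_i=(x_i,y_i)$ from $\pi(\cdot|\omega,A)$. The real number $x_i$ is the signal over the fundamental, and its law does not depend on $A$. The law of $y_i$ may depend on $\omega$, $x_i$ and $A$.

All spaces are standard Borel. The distributions have jointly measurable densities $\pi(s|\omega,A)$ with respect to a fixed $\sigma$-finite measure $\lambda$.

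**Definition 1 (Noise and visibility).** *An information structure has noise at most $\sigma$ if $P(|x_i-\theta|>\sigma)\le\sigma$. It has visibility at most $\kappa$ if, for all events $C$ and all $\omega,x_i,A,A'$,*
$$|P(y_i\in C\,|\,\omega,x_i,A)-P(y_i\in C\,|\,\omega,x_i,A')|\le\kappa|A-A'|.$$

We fix $\kappa\in[0,1)$. A strategy $\beta(s)\in[0,1]$ gives the probability of attacking. The map $\Psi_\omega(a):=\int\beta(s)\pi(s|\omega,a)\,d\lambda$ is a contraction with modulus $\kappa$. Hence it has a unique fixed point $A(\omega)$, the steady state attack, and

$$\operatorname{sign}\big(A(\omega)-a\big)=\operatorname{sign}\big(\Psi_\omega(a)-a\big)\qquad\text{for all }a\in[0,1].\tag{2}$$

In particular, a larger strategy induces a larger attack.

**Definition 2 (Equilibrium).** *An equilibrium consists of a strategy $\beta$, its attack $A(\omega)$, and a measurable realized payoff $D(\omega)\in[d(A(\omega)-,\theta),\,d(A(\omega)+,\theta)]$ such that, with*
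$$V(s):=\mathbb E\big[\pi(s|\omega,A(\omega))\,D(\omega)\big],$$
*we have $\beta=1$ almost everywhere on $\{V>0\}$ and $\beta=0$ almost everywhere on $\{V<0\}$.*

Here $d(0-,\theta):=d(0,\theta)$ and $d(1+,\theta):=d(1,\theta)$. This is the steady state concept of Grafenhofer and Kuhle, with mixing allowed and with ties resolved in equilibrium as in Simon and Zame (1990). If $d$ is continuous in $A$, then $D=d(A,\theta)$. In the regime change game, the status quo may fall with any probability when $A=\theta$. We call the equilibrium unique if all equilibria have the same attack function.

### 2.1 The Benchmark: Invisible Actions

Suppose that agents observe only $x_i=\theta+\sigma_x\epsilon_i$. Under the regularity conditions of Morris and Shin (2003), as $\sigma_x\to0$ they attack where $\Lambda>0$ and abstain where $\Lambda<0$. In the regime change game, for $\theta\in[0,1]$,
$$\Lambda(\theta)=\frac{(1-c)(1-\theta)-c\theta}{(1-c)(1-\theta)+c\theta},$$
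so the threshold is $1-c$. The set $\{|\Lambda|\le\kappa\}$ is the interval with endpoints

$$\underline\theta_\kappa=\frac{(1-\kappa)(1-c)}{(1-\kappa)(1-c)+(1+\kappa)c},\qquad \overline\theta_\kappa=\frac{(1+\kappa)(1-c)}{(1+\kappa)(1-c)+(1-\kappa)c}.\tag{3}$$

### 2.2 Additive Signals over Actions

Consider first the regime change game with the two signals of Grafenhofer and Kuhle:
$$x_i=\theta+\sigma_x\epsilon_i^x,\qquad y_i=A+\epsilon_i^y .$$
The state $\omega=\theta$ is uniform on $[-1,2]$. The errors are independent, with densities $f_x$ and $f_y$. The density $f_y$ is absolutely continuous with $\frac12\int|f_y'|\le\kappa<1$, so visibility is at most $\kappa$.

**Proposition 1.** *In this model, let $\varepsilon>0$ and let $\sigma_x$ be sufficiently small. Then every equilibrium has $A(\theta)>\theta$ for all $\theta<\underline\theta_\kappa-\varepsilon$, and $A(\theta)<\theta$ for all $\theta>\overline\theta_\kappa+\varepsilon$.*

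*Proof.* The integral of $f_y'$ over any set is at most $\kappa$ in absolute value. By Fubini's theorem, for any Borel set $C$, interval $I$, point $a_0\in I$ and measurable $a:C\to I$,

$$\Big|\int_C\big[f_y(y-a(y))-f_y(y-a_0)\big]dy\Big|\le\kappa|I|.\tag{4}$$

Put $\delta=\sqrt{\sigma_x}$. The terms $o(1)$ below vanish as $\sigma_x\to0$, uniformly over equilibria.

1.) *Marginal agents.* Translation is continuous in $L^1$, and $f_y$ is bounded and uniformly continuous. Hence $A(\theta)$ and $V(x,y)$ are continuous. Let $\theta_0\in[0,1]$ be the smallest solution of $A(\theta)=\theta$, so that $A(\theta)>\theta$ below $\theta_0$.

Let $Y$ be the set of $y$ such that $V(x,y)\le0$ for some $x\in[\theta_0-\delta,\theta_0+\delta]$. Let $x^*(y)$ be the smallest such $x$, and put $\tau(\epsilon,y)=x^*(y)-\sigma_x\epsilon$. Split the pairs $(\epsilon,y)$ with $y\in Y$ and $|\sigma_x\epsilon|\le\delta$ into $C_-$, where $\tau<\theta_0$, and $C_+$, where $\tau\ge\theta_0$.

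Let $P_0$ have density $f_x(\epsilon)f_y(y-\theta_0)$. At $\theta_0$, a mass $1-\theta_0$ abstains. Almost every abstainer with $|\sigma_x\epsilon|\le\delta$ has $y\in Y$ and $x^*(y)<\theta_0+\sigma_x\epsilon$. Thus
$$P_0(C_-)\ge1-\theta_0-o(1),\qquad P_0(C_+)\le\theta_0+o(1).$$

2.) *Their payoffs.* Integrating $V(x^*(y),y)\le0$ over $Y$ gives
$$\iint_{y\in Y,\ \tau\in[-1,2]} f_x(\epsilon)\,f_y(y-A(\tau))\,D(\tau)\,d\epsilon\,dy\le0.$$
We apply (4) for each $\epsilon$, with $a_0=\theta_0$. The region $|\sigma_x\epsilon|>\delta$ contributes $o(1)$. On $C_-$ we have $D=1-c$ and $A(\tau)\in[\theta_0-2\delta,1]$. So $C_-$ contributes at least $(1-c)[P_0(C_-)-\kappa(1-\theta_0+2\delta)]$. On $C_+$, a loss requires $A(\tau)\le\tau\le\theta_0+2\delta$. So $C_+$ contributes at least $-c[P_0(C_+)+\kappa(\theta_0+2\delta)]$.

3.) *The threshold.* Together, these bounds give
$$(1-\kappa)(1-c)(1-\theta_0)\le(1+\kappa)c\,\theta_0+o(1),$$
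that is, $\theta_0\ge\underline\theta_\kappa-o(1)$. Exchanging the two actions replaces $(A,\theta,c)$ by $(1-A,1-\theta,1-c)$ and yields the other bound. ∎

## 3 General Signals over Actions and Fundamentals

We now allow all payoffs that satisfy (A1) and (A2), and all information structures.

**Definition 3 (Selection).** *A Borel set $S$ of fundamentals is $\kappa$-selectable if there are information structures, with visibility at most $\kappa$ and noise tending to zero, along which $\mathbb E|A-\mathbf 1_S(\theta)|\to0$ for every choice of equilibria.*

**Proposition 2 (Main result).** *Assume (A1), (A2) and $0\le\kappa<1$. A Borel set $S$ is $\kappa$-selectable if and only if, up to $\mu$-null sets,*
$$\{\Lambda>\kappa\}\subseteq S\subseteq\{\Lambda\ge-\kappa\}.\tag{5}$$
*In that case, each information structure in the sequence can be chosen to have a unique equilibrium.*

Necessity follows from Proposition 3, and sufficiency from Proposition 4. Both hold under the same assumptions.

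**Proposition 3.** *Every information structure with visibility at most $\kappa$ has an equilibrium. For each $\varepsilon>0$ there is $\sigma>0$ such that every such structure with noise at most $\sigma$ has an equilibrium with*
$$\mathbb E\big[A\,\mathbf 1\{\Lambda<-\kappa\}\big]+\mathbb E\big[(1-A)\,\mathbf 1\{\Lambda>\kappa\}\big]\le\varepsilon.$$

*Proof.* See Appendix A. ∎

Unlike Proposition 1, this statement cannot hold for all equilibria, because complete information is among the admissible structures.

**Proposition 4.** *Let $S$ satisfy (5), and let $\varepsilon>0$. There is an information structure with visibility at most $\kappa$ and noise at most $\varepsilon$ whose equilibrium is unique and satisfies $\mathbb E|A-\mathbf 1_S(\theta)|\le\varepsilon$.*

*Proof.* See Appendix B. ∎

The construction realizes the extreme weights of the introduction. While the attack is too small to pay, its growth sends more agents a signal "go". They follow, so that fewer marginal agents bear losses. Once the attack pays, its growth moves agents to signals that have not yet joined, so that more marginal agents share the gains.

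The difficulty is to exclude equilibria in which "go" is distrusted. We show that, however agents respond to "go", those who hold the other signals use a cutoff. Attacks of positive size that lose money are then rare, and "go" must be followed.

**Example 1.** Let $\theta$ be uniform on $[-1,2]$. In the regime change game, the set $\{\theta<t\}$ is $\kappa$-selectable exactly when $t\in[\underline\theta_\kappa,\overline\theta_\kappa]$. By (3), this means
$$\frac{1-\kappa}{1+\kappa}\cdot\frac{1-c}{c}\ \le\ \frac{t}{1-t}\ \le\ \frac{1+\kappa}{1-\kappa}\cdot\frac{1-c}{c}.$$
For $c=1/2$, the selectable thresholds form the interval $[\frac{1-\kappa}2,\frac{1+\kappa}2]$. Nonmonotone selections within this interval are possible as well. In the linear game $d=(A-\theta)/2$, the odds $t/(1-t)$ range from $\sqrt{(1-\kappa)/(1+\kappa)}$ to its reciprocal.

## 4 Discussion

Signals over actions can overturn the global games prediction while the equilibrium remains unique. Uniqueness alone therefore does not justify the usual threshold. What matters is a comparison of two numbers: the visibility $\kappa$ of actions, and the margin $|\Lambda|$ by which one action wins under a uniform belief. In the regime change game, the range of selectable thresholds grows continuously from the single point $1-c$ at $\kappa=0$ to all of $(0,1)$ as $\kappa\to1$.

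The characterization is exact over the class of all information structures with a given visibility. The structures that attain it are designed, and they use a payoff-irrelevant state. We do not claim that additive normal signals attain the bounds, nor that they yield a unique equilibrium. For them, Proposition 1 confines any disagreement between equilibria over the fate of the status quo to the interval (3) in the limit. Games with asymmetric agents or more than two actions remain open.

## Appendix A: Proof of Proposition 3

Write $d^+$ and $d^-$ for the positive and negative parts of $d$, and put
$$d_\kappa:=d+\kappa|d|=(1+\kappa)d^+-(1-\kappa)d^-.$$
Then $\Lambda<-\kappa$ exactly when $\int_0^1d_\kappa\,dA<0$. We suppress $\omega$ and $\theta$ where convenient.

**Lemma 1.** *Fix $\omega$. Let $C_1,\dots,C_n$ be disjoint sets of signals contained in $\{x\in X\}$, and let $a_0,\dots,a_n$ lie in an interval $I\subseteq[0,1]$. Then*
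$$\Big|\sum_{j=1}^n\pi(C_j|a_j)-\sum_{j=1}^n\pi(C_j|a_0)\Big|\le\kappa\,|I|\,P(x_i\in X|\omega).$$

*Proof.* The points $a_0,\dots,a_n$ cut $I$ into subintervals $[a,a']$. The difference is a sum, over these subintervals, of terms $\pm[\pi(C|a')-\pi(C|a)]$. Here $C$ is the union of those $C_j$ for which $[a,a']$ lies between $a_0$ and $a_j$. By Definition 1, each term is at most $\kappa(a'-a)P(x_i\in X|\omega)$ in absolute value. ∎

The next lemma finds a set of signals whose holders are willing to abstain together, whatever the other agents do.

**Lemma 2.** *Let $K$ and $X$ be Borel sets of reals, with $\int_0^1d_\kappa\,dA\le-h<0$ for $\theta\in K$. Put $\Delta=P(\mathbf 1_K(\theta)\ne\mathbf 1_X(x_i))$. Fix a finite partition of the signal space in which $\{x\in X\}$ is a union of elements. Then there is a union of elements $Z\subseteq\{x\in X\}$ such that the attack $A$ of every strategy that abstains on $Z$ satisfies:*

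*(a) $\mathbb E[\pi(C|A)\,d(A)]\le0$ for every element $C\subseteq Z$;*

*(b) $\mathbb E[A\,\mathbf 1_K]\le2\Delta/h$.*

*Proof.* 1.) *Construction.* Start with $T_0=\{x\notin X\}$. Given $T_j$, let $z_j(\omega)$ be the attack that results when exactly the signals in $T_j$ attack. Suppose that some element $C$ outside $T_j$ and some measurable function $0\le a(\omega)\le z_j(\omega)$ satisfy $\mathbb E[\pi(C|a)d(a)]>0$. Then call them $C_{j+1}$ and $a_{j+1}$, and put $T_{j+1}=T_j\cup C_{j+1}$.

The process stops at some $J$. Let $Z$ be the complement of $T_J$, and let $z=z_J$. A strategy that abstains on $Z$ has $A\le z$ by (2). This proves (a). Moreover, with $m_j=\pi(C_j|a_j)$ and $W=\sum_{j=1}^Jm_j\,d(a_j)$, we have $\mathbb EW\ge0$.

2.) *Two counting bounds.* Fix $\omega$ and $v\in[0,z]$. Let $k\ge0$ be the first index with $z_k\ge v$. Then $\pi(T_k|v)\ge v$ by (2), and $a_j\le z_{j-1}<v$ for $1\le j\le k$.

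The sets $C_j$ with $a_j\ge v$ are therefore disjoint from $T_k$. Apply Lemma 1, with no restriction on $x$, to these sets at the points $a_j$ and to $T_k$ at the point $v$. Take $I=[v,z]$ and the reference point $z$. This gives
$$\pi(T_k|v)+\sum_{j:\,a_j\ge v}m_j\le\pi(T_J|z)+\kappa(z-v).$$
Since $\pi(T_J|z)=z$, we obtain
$$\sum_{j:\,a_j\ge v}m_j\le(1+\kappa)(z-v).\tag{6}$$

Next apply Lemma 1 to $C_1,\dots,C_k$, with $I=[0,v]$ and the reference point $v$. With $\rho=P(x_i\in X|\omega)$,
$$\sum_{j:\,a_j<v}m_j\ \ge\ \pi(T_k\setminus T_0|v)-\kappa v\ \ge\ (1-\kappa)v-(1-\rho).\tag{7}$$

3.) *Summation.* Let $\xi\in(0,1)$. If the set $\{a\in[0,z]:d(a)>\xi\}$ is nonempty, it is contained in an interval $[v,z]$ of the same length. The set $\{a\in[0,z]:d(a)<-\xi\}$ contains an interval $[0,v)$ of the same length. Apply (6) to the first and (7) to the second, and integrate over $\xi$:
$$W\le\int_0^z d_\kappa\,dA+(1-\rho)\le z\int_0^1d_\kappa\,dA+(1-\rho).$$
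The second inequality holds because $d_\kappa$ is nondecreasing. Lemma 1 also gives $W\le\sum_jm_j\le2\rho$. Using the first bound on $K$ and the second off $K$,
$$0\le\mathbb EW\le-h\,\mathbb E[z\mathbf 1_K]+2\Delta.$$
Since $A\le z$, this proves (b). ∎

### A.1 Construction of the equilibrium

Take Borel sets $K_0,K_1$ of fundamentals and $h>0$ such that
$$\int_0^1(d+\kappa|d|)\,dA\le-h\ \text{ on }K_0,\qquad\int_0^1(d-\kappa|d|)\,dA\ge h\ \text{ on }K_1.$$
Take disjoint Borel sets $X_0,X_1$, and put $\Delta_k=P(\mathbf 1_{K_k}(\theta)\ne\mathbf 1_{X_k}(x_i))$. We construct an equilibrium with

$$\mathbb E[A\mathbf 1_{K_0}]\le2\Delta_0/h,\qquad\mathbb E[(1-A)\mathbf 1_{K_1}]\le2\Delta_1/h.\tag{8}$$

Taking all four sets empty then proves existence.

1.) *Finite approximation.* Extend $d$ constantly to the left of $A=0$ and to the right of $A=1$. Let $d_n(A,\theta)$ be its average over $[A-\frac1n,A+\frac1n]$. Then $d_n$ is continuous and nondecreasing in $A$, and $\int_0^1|d_n-d|\,dA\to0$ uniformly in $\theta$.

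Choose increasing finite partitions $\mathcal C_n$ that generate the Borel sets of signals, and in which each $\{x\in X_k\}$ is a union of elements. For large $n$, Lemma 2 applies to $d_n$, $K_0$ and $X_0$, with $h-o(1)$ in place of $h$. It yields a set $Z_0$. With the two actions exchanged, it yields a set $Z_1\subseteq\{x\in X_1\}$.

Consider the strategies that are constant on the elements of $\mathcal C_n$, abstain on $Z_0$ and attack on $Z_1$. They form a cube, on which each $\mathbb E[\pi(C|A)d_n(A)]$ is continuous. By Kakutani's theorem, one of them, $\beta_n$, is optimal on every element outside $Z_0\cup Z_1$. By Lemma 2(a), it is optimal on the elements of $Z_0$ and $Z_1$ as well.

Let $A_n$ be its attack, $D_n=d_n(A_n,\theta)$ and $V_n=\mathbb E[\pi(\cdot|A_n)D_n]$. Then $\beta_n$ maximizes $\int\beta'V_n\,d\lambda$ over all $\mathcal C_n$-measurable strategies $\beta'$. By Lemma 2(b), $A_n$ satisfies (8) up to $o(1)$.

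2.) *Limit.* Along a subsequence, $\beta_n\to\beta$ and $D_n\to D$ in the weak-star topologies of $L^\infty$. Let $A$ be the attack of $\beta$. For every $\omega$,
$$(1-\kappa)|A_n-A|\le\Big|\int(\beta_n-\beta)\,\pi(s|\omega,A)\,d\lambda\Big|\to0 .$$
Hence $A$ satisfies (8). All limit points of $D_n(\omega)$ lie in $[d(A-,\theta),d(A+,\theta)]$, and so does $D$ almost surely.

Next, $\|V_n-\mathbb E[\pi(\cdot|A)D_n]\|_1\le2\kappa\,\mathbb E|A_n-A|\to0$. The functions $\mathbb E[\pi(s|A)D_n]$ converge to $V(s)$ for almost every $s$, and they are dominated by the integrable function $\mathbb E[\pi(s|A)]$. Thus $V_n\to V$ in $L^1(\lambda)$.

It follows that $\int\beta V\,d\lambda\ge\int\beta'V\,d\lambda$ for every $m$ and every $\mathcal C_m$-measurable strategy $\beta'$. Such strategies approximate any strategy in $L^1(|V|\,d\lambda)$. So $(\beta,A,D)$ is an equilibrium.

3.) *Vanishing noise.* Given $\varepsilon$, choose $h>0$ and compact sets $K_0\subseteq\{\Lambda<-\kappa\}$ and $K_1\subseteq\{\Lambda>\kappa\}$ as above, which together omit probability at most $\varepsilon/2$ of $\{|\Lambda|>\kappa\}$. Let $X_k$ be the closed $\sigma$-neighborhood of $K_k$. These neighborhoods are disjoint for small $\sigma$. For every structure with noise at most $\sigma$,
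$$\Delta_k\le\sigma+\mu\{0<\operatorname{dist}(\theta,K_k)\le2\sigma\},$$
and the right-hand side tends to zero with $\sigma$. Now (8) proves the proposition. ∎

## Appendix B: Proof of Proposition 4

### B.1 Reduction to one cell

Change $S$ on a null set so that (5) holds exactly. Using (A2) and an independent lottery, set aside events $\Omega_+$ and $\Omega_-$, each of probability $\delta\in(0,\varepsilon/4]$, on which $d\ge\eta$ and $d\le-\eta$ respectively.

Partition the range of $\theta$ into finitely many Borel sets of diameter at most $\varepsilon$, each contained in $S$ or disjoint from it. A *cell* is the event that $\theta$ lies in one of these sets and neither $\Omega_+$ nor $\Omega_-$ occurs. We discard null cells. To each cell we attach a *positive seed* in $\Omega_+$ and a *negative seed* in $\Omega_-$. Seeds of different cells are disjoint.

In a cell and in its seeds, $x_i$ equals one fixed element of the corresponding set of fundamentals. On the rest of $\Omega_\pm$, two further values of $x_i$ announce which of these events has occurred, and agents take the dominant action. Noise is then at most $\varepsilon$, and the game splits into one separate game per cell.

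It suffices to treat a cell in $S$, since the other case follows by exchanging the two actions. Let $\bar d(A)$ be the mean of $d(A,\theta)$ on the cell, and put $G=\int_0^1\bar d^+$ and $L=\int_0^1\bar d^-$. We claim that

$$G>0,\qquad(1+\kappa)G\ge(1-\kappa)L.\tag{9}$$

Let $d^0$ be the pointwise infimum of $d(\cdot,\theta)$ over the cell's fundamentals. By (A1), it is the monotone limit of a sequence of these functions. Each has $\int d_\kappa\ge0$ by (5), so $\int(d^0+\kappa|d^0|)\ge0$. Since $\bar d\ge d^0$, the second inequality in (9) follows. If $G=0$, then $d^0\le\bar d\le0$ almost everywhere, which forces $d^0=0$ almost everywhere. But then (A1) gives $\int\bar d>0$, a contradiction.

Within the cell, draw a position $w$ uniformly from $[0,N]$, independently of $\theta$. Rescale probabilities so that $w$ has Lebesgue measure. In these units, the seeds will have masses bounded independently of $N$. Their actual probabilities are thus $O(1/N)$, and they fit into $\Omega_\pm$ for large $N$.

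We will show that the equilibrium is unique and satisfies

$$\int_0^N(1-A(w))\,dw\le\frac1{1-\kappa}.\tag{10}$$

Summing over cells then gives $\mathbb E|A-\mathbf 1_S|\le2\delta+\frac1{(1-\kappa)N}\le\varepsilon$ for large $N$.

### B.2 Signals

Let $p=\inf\{A:\bar d(A)>0\}\in[0,1)$ and $\ell=1-\kappa p$. For a *rank* $r\in[\kappa p,1)$, define
$$t(r)=\log\frac{\ell}{1-r},\qquad\text{with inverse}\quad R(t)=1-\ell e^{-t}.$$
In the cell, nature draws $U$ uniformly from $(0,1)$ for each agent, and applies the first of the following rules that fits:

1. If $U<\kappa(A-p)$, the agent's rank is $r=\sqrt{p+U/\kappa}$.
2. If $U\ge\kappa p$, the agent's rank is $r=U$.
3. If $U<\kappa A$, the agent observes $y_i=\text{go}$.
4. Otherwise, the agent observes $y_i=\text{stop}$.

An agent with rank $r$ observes the number $y_i=w+t(r)$, but neither $w$ nor $r$.

If the attack rises from $A$ to $A'\le p$, the signal changes only for $U\in[\kappa A,\kappa A')$. If it rises from $A\ge p$ to $A'$, the signal changes only for $U\in[\kappa(A-p),\kappa(A'-p))$. Hence visibility is at most $\kappa$.

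Ranks have the density
$$f(r|A)=\mathbf 1\{r\ge\kappa(A-p)\}+2\kappa r\,\mathbf 1\{p<r^2<A\}\le3$$
on $(\kappa p,1)$. Whenever $r\ge\kappa(A-p)$, this density equals
$$g(r|A):=1+2\kappa r\,\mathbf 1\{p<r^2<A\}.$$

Signals in the seeds do not depend on $A$. We specify them as measures, whose total masses are the masses of the seeds:

- The positive seed has density $\frac4\eta e^{-y}$ on $(0,N]$, and mass $(\tau_0+1)/\eta$ on go.
- The negative seed has density $\frac4\eta e^{-(y-N)}$ on $(N,\infty)$, and mass $1$ on stop.

Here $\tau_0=0$ if $L=0$, and otherwise
$$\tau_0=\max\Big\{t(p),\ \log\frac{4}{\eta(1-\kappa)L}\Big\}.$$

Suppose that go attacks with probability $q$, stop abstains, and exactly the ranks below $r$ attack. Denote the resulting attack by $a_q(r)$, and put
$$\psi_q(r)=g(r|a_q(r))\,\bar d(a_q(r)).$$

**Lemma 3.**

*(a) The function $a_q$ is continuous and strictly increasing, with $a_q(\kappa p)=0$ and $a_q(r)\le a_1(r)\le r$.*

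*(b) We have $\int_{\kappa p}^p\psi_1\,dr=-(1-\kappa)L$ and $\int_p^1\psi_1\,dr=(1+\kappa)G$. Moreover, $1-a_1(r)\le(1-r)/(1-\kappa)$.*

*(c) The function $A\mapsto g(r|A)\bar d(A)$ is nondecreasing. It remains so if $\bar d(A)$ is replaced by any value in $[\bar d(A-),\bar d(A+)]$. For each $q$, it is continuous at $a_q(r)$ for all but countably many $r$.*

*Proof.* Let $q=1$. If $r\le p$ and $A\le p$, the mass of attackers is $\kappa A+r-\kappa p$. If $r\ge p$ and $\max\{p,r^2\}\le A\le r$, it is $r-\kappa A+\kappa\max\{p,r^2\}$. Solving for the fixed point gives
$$a_1(r)=\frac{r-\kappa p}{1-\kappa}\quad(r\le p),\qquad a_1(r)=\frac{r+\kappa\max\{p,r^2\}}{1+\kappa}\quad(r\ge p),$$
and these values lie in the stated ranges.

Thus $a_1(r)\le r$, and $a_q\le a_1$ by (2). Continuity follows from the contraction property. At the attack $a_q(r)\le r$, all ranks above $r$ have density at least one, so $a_q$ is strictly increasing. Go is not sent at $A=0$, so $a_q(\kappa p)=0$. This proves (a).

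For $r<p$ we have $g(r|a_1(r))=1=(1-\kappa)a_1'(r)$. For $r>p$ we have $a_1(r)>r^2$, and so $g(r|a_1(r))=(1+\kappa)a_1'(r)$ almost everywhere. A change of variables gives the two integrals. The last claim of (b) follows from $a_1(1-)=1$ and $a_1'\le1/(1-\kappa)$.

For (c), note that $g(r|\cdot)$ rises only above $p$, where $\bar d$ and its one-sided limits are positive. This gives monotonicity. Since $a_q$ is strictly increasing, it meets the jumps of $\bar d$ at countably many $r$. It meets the jump of $g(r|\cdot)$ only if $a_q(r)=r^2>p$. At this attack, go has mass $\kappa(2p-r^2)^+$, and the fixed point equation reads
$$r^2=r-(1-q)\kappa(2p-r^2)^+.$$
This equation has finitely many solutions. ∎

### B.3 Uniqueness

An equilibrium exists by Proposition 3. Fix any equilibrium, and let $q=\beta(\text{go})$. Within the cell, the attack depends only on $w$. The mean realized payoff $D(w)$ at position $w$ lies in $[\bar d(A(w)-),\bar d(A(w)+)]$. It is positive if $A(w)>p$, and nonpositive if $A(w)<p$. Let $D_+\in[\eta,1]$ be the mean realized payoff in the positive seed.

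1.) *Stop and all numbers above $N$ abstain.* In the cell, stop is sent only when $A<p$. It is also sent in the negative seed, so $V(\text{stop})<0$. For $y>N$, the cell contributes at most $3(1-R(y-N))\le3e^{-(y-N)}$ to $V(y)$. The negative seed contributes at most $-4e^{-(y-N)}$.

2.) *Payoffs up to $N$.* For $0<y\le N$, a change of variables from position to rank gives
$$V(y)=\int_{\kappa p}^{R(y)}f\big(r\,|\,A(y-t(r))\big)\,D(y-t(r))\,dr+\frac{4D_+}\eta e^{-y}.\tag{11}$$
We compare this with
$$F(y):=\int_{\kappa p}^{R(y)}\psi_q(r)\,dr+\frac{4D_+}\eta e^{-y},\qquad y\ge0 .$$
Since $|\psi_q|\le3$, we have $F'(y)\le-e^{-y}$ almost everywhere. So $F$ is strictly decreasing.

Let $\underline y$ be the largest number such that $\beta=1$ almost everywhere on $(0,\underline y)$. Let $\overline y\ge0$ be the smallest number such that $\beta=0$ almost everywhere on $(\overline y,\infty)$. Then $0\le\underline y\le\overline y\le N$.

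3.) *If $\overline y>0$, then $F(\overline y)\ge0$.* Choose $y_n\uparrow\overline y$ with $V(y_n)\ge0$, and fix $r\in(\kappa p,R(\overline y))$. At the position $w_n=y_n-t(r)$, all ranks above $R(\overline y-w_n)$ abstain, and this cutoff tends to $r$. Hence $\limsup A(w_n)\le a_q(r)\le r$. In particular, $f(r|A(w_n))=g(r|A(w_n))$ for large $n$.

By Lemma 3(c), the upper limit of the integrand in (11) is at most $\psi_q(r)$ for almost every $r$. The integrands are bounded, so Fatou's lemma gives $0\le\limsup V(y_n)\le F(\overline y)$.

4.) *If $\underline y<N$, then $F(\underline y)\le0$.* Choose $y_n\downarrow\underline y$ with $V(y_n)\le0$. Here we must control attackers above $\underline y$. They could raise $A$ so much that rule 1 removes the signal $y_n$ from profitable states. Put
$$B(w)=\int_0^\infty e^{-u}\beta(w+u)\,du .$$
This function is continuous, and $B(w)\ge B(\underline y)$ for $w\le\underline y$.

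Suppose that $\ell B(\underline y)>p$. Then, for large $n$, we have $\ell B(w)>p$ for all $w\le y_n$. At the attack $p$, ranks have density one, so $\Psi_w(p)\ge\ell B(w)>p$. By (2), $A(w)>p$ for all these $w$. This gives $V(y_n)>0$, a contradiction. Therefore $\ell B(\underline y)\le p$.

Now fix $w<\underline y$, and put
$$v=R(\underline y-w),\qquad a=v+(1-v)B(\underline y).$$
Since $1-v\le\ell$, we have $a\le v+p$, and thus $\kappa(a-p)\le v$. At the attack $a$, all ranks above $v$ therefore have density at least one. Among them, a mass of at least
$$\int_v^1\big(1-\beta(w+t(r))\big)\,dr=(1-v)(1-B(\underline y))=1-a$$
abstains. So $\Psi_w(a)\le a$, and $A(w)\le a$ by (2). We conclude that

$$f(r|A(w))=g(r|A(w))\qquad\text{whenever } w<\underline y\le w+t(r).\tag{12}$$

Finally, fix $r\in(\kappa p,R(\underline y))$, and let $w_n=y_n-t(r)$. For large $n$, (12) applies at $w_n$. All ranks below $R(\underline y-w_n)$ attack there, so $\liminf A(w_n)\ge a_q(r)$. Lemma 3(c) and Fatou's lemma give $0\ge\liminf V(y_n)\ge F(\underline y)$.

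5.) *Agents use a cutoff.* If $\underline y<\overline y$, steps 3 and 4 give $F(\underline y)\le0\le F(\overline y)$. This is impossible, since $F$ is strictly decreasing. So $\underline y=\overline y=:y^*$. Consequently,
$$A(w)=a_q(R(y^*-w))\ \text{ for }w<y^*,\qquad A(w)=0\ \text{ for }w\ge y^*.$$

6.) *Go attacks.* An agent who observes go can lose only at positions with $0<A(w)\le p$. If $L=0$, he does not lose even there. Suppose that $L>0$. By step 5, these positions form an interval of some length $\tau\le y^*$ that ends at $y^*$.

If $\tau>t(p)$, then $\psi_q\le0$ on $(\kappa p,R(\tau))$, and $\psi_q\le\psi_1$ on $(\kappa p,p)$. Step 3 and Lemma 3(b) then give
$$0\le F(y^*)\le F(\tau)\le-(1-\kappa)L+\frac4\eta e^{-\tau}.$$
Hence $\tau\le\tau_0$, and this bound also holds if $\tau\le t(p)$.

In all cases, the cell contributes at least $-\tau_0$ to $V(\text{go})$. The positive seed contributes at least $\tau_0+1$. Thus $q=1$.

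7.) *The cutoff is $N$.* With $q=1$, Lemma 3(b) and (9) show that, for every $y\ge0$,
$$F(y)>\lim_{y'\to\infty}F(y')=(1+\kappa)G-(1-\kappa)L\ge0.$$
By step 4, $y^*=N$. Agents therefore attack exactly after go and after numbers below $N$, and the equilibrium is unique. By Lemma 3(b),
$$1-A(w)\le\frac{1-R(N-w)}{1-\kappa}\le\frac{e^{-(N-w)}}{1-\kappa},$$
which yields (10). ∎

## References

Angeletos, G.-M. and Werning, I. (2006). Crises and prices: Information aggregation, multiplicity, and volatility. *American Economic Review*, 96(5):1720–1736.

Carlsson, H. and van Damme, E. (1993). Global games and equilibrium selection. *Econometrica*, 61(5):989–1018.

Dasgupta, A. (2007). Coordination and delay in global games. *Journal of Economic Theory*, 134(1):195–225.

Grafenhofer, D. and Kuhle, W. (2021). Observing actions in global games. arXiv:2111.10554.

Kajii, A. and Morris, S. (1997). The robustness of equilibria to incomplete information. *Econometrica*, 65(6):1283–1309.

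Koh, A., Sanguanmoo, S., and Uzui, K. (2024). Informational puts. arXiv:2411.09191.

Kuhle, W. (2026). Equilibrium selection in coordination games with planned actions and scouting. arXiv:2609.17608.

Morris, S., Oyama, D., and Takahashi, S. (2024). Implementation via information design in binary-action supermodular games. *Econometrica*, 92(3):775–813.

Morris, S. and Shin, H. S. (1998). Unique equilibrium in a model of self-fulfilling currency attacks. *American Economic Review*, 88(3):587–597.

Morris, S. and Shin, H. S. (2003). Global games: Theory and applications. In *Advances in Economics and Econometrics*, volume 1, pages 56–114. Cambridge University Press.

Morris, S. and Ui, T. (2005). Generalized potentials and robust sets of equilibria. *Journal of Economic Theory*, 124(1):45–78.

Morris, S. and Yang, M. (2022). Coordination and continuous stochastic choice. *Review of Economic Studies*, 89(5):2687–2722.

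Oyama, D. and Takahashi, S. (2020). Generalized belief operator and robustness in binary-action supermodular games. *Econometrica*, 88(2):693–726.

Rubinstein, A. (1989). The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 79(3):385–391.

Simon, L. K. and Zame, W. R. (1990). Discontinuous games and endogenous sharing rules. *Econometrica*, 58(4):861–872.

Weinstein, J. and Yildiz, M. (2007). A structure theorem for rationalizability with application to robust predictions of refinements. *Econometrica*, 75(2):365–400.
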